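# A Short Proof of the Critical-Variable Characterization of Causal Effects with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When latent confounders may be present, knowing all the marks at an intervened variable does not determine its causal effect on the response variable. The main theorem of Wang and Zhou (NeurIPS 2021) asserts that the relevant adjustment set is nevertheless determined if the graph has no *critical variable*. Their proof is a long case analysis of m-connecting paths. In this paper, we replace it by one extremal argument on collider paths. We also show by a five-vertex example that the theorem is false as printed. It becomes true, with the same definitions and conclusion, once certain marks shared by all the graphs under consideration are written into the partial graph. We prove it in this corrected form, together with its converse.

## 1 Introduction

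Estimating a causal effect from observational data usually requires a set of variables to adjust for. With latent confounders, the generalized back-door criterion [2] reads such a set from a maximal ancestral graph (MAG). The data identify only an equivalence class of MAGs, however, and different members may give different sets. It is therefore useful to know when a partially oriented graph already settles the matter.

Wang and Zhou [1] study this question for a *local MAG*, in which all marks at the intervened variable are known. Their Theorem 3 says that, in the absence of critical variables, every MAG to which the criterion applies has the same minimal conditional set, and that this set can be computed from the local MAG. Their proof, the only one we know, sorts m-connecting paths by shape and runs an induction with several nested levels of cases.

Our approach avoids classifying paths. We take an extremal collider path from the intervened variable and move one collider a step closer to the response variable. The resulting lemma gives both the inclusion and the m-separation on which the theorem rests.

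The printed statement cannot be proved verbatim, because it has a counterexample (Sec. 3.1). We add two hypotheses on the local MAG. The first is closure under three standard orientation rules, which the proof in [1] already applies. The second is new. Neither can be dropped, and both can be met by marking circles, without discarding any MAG that the theorem speaks about. No result of [1] is used. The proofs and related work are in the Appendix.

## 2 Preliminary

We use the standard terminology of ancestral graphs [3, 4]. As in [1], there is no selection bias, so a tail is always opposite an arrowhead. The symbol $\ast$ stands for any mark, and $\perp$ denotes m-separation. Every vertex is its own ancestor and descendant.

A path is *minimal* if no two nonconsecutive vertices on it are adjacent. It is *possible directed* if no edge has an arrowhead at its earlier vertex. A *possible ancestor* of $Y$ is a vertex with a minimal possible directed path to $Y$. This is how the term is used in Proposition 8 and in the proof of Theorem 3 of [1].

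Fix distinct vertices $X,Y$ and a Markov equivalence class of MAGs. Its partial ancestral graph (PAG) $\mathcal P$ shows the marks common to the class and has circles elsewhere. A *local MAG* $M$ is obtained from $\mathcal P$ by marking some circles, including all those at $X$, without creating unshielded colliders or directed or almost directed cycles. A MAG $G$ is *consistent* with $M$ if it is in the class and has every non-circle mark of $M$.

Let $G_{\widetilde X}$ be $G$ without the edges out of $X$ that are labeled pure, i.e., unconfounded. The labeling may be arbitrary. The next four definitions restate those of [1].

**Definition 1** (D-SEP). The set $\mathbf D_G=\text{D-SEP}(X,Y,G_{\widetilde X})$ consists of the vertices $V\ne X$ joined to $X$ in $G_{\widetilde X}$ by a collider path whose vertices are all ancestors of $X$ or $Y$. We call a consistent MAG $G$ *admissible* if

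$$\text{(a) }\ \mathbf D_G\cap \mathrm{De}(X,G)=\emptyset,\qquad\text{(b) }\ X\in\mathrm{An}(Y,G).$$

**Definition 2** (Minimal conditional set). Let $X,Y\notin\mathbf C$. A subset $\mathbf T\subseteq\mathbf C$ *suffices for* $\mathbf C$ if $Y\perp\mathbf C\setminus\mathbf T\mid\mathbf T\cup\{X\}$. The inclusion-minimal such subset is $\mathrm{MCS}(\mathbf C)$. It is unique (Appendix B.3) and depends only on the equivalence class.

**Definition 3** (PD-SEP). The set $\mathbf P=\text{PD-SEP}(X,Y,M)$ consists of the possible ancestors of $Y$ in $M$ that lie outside $\mathrm{De}(X,G)$ and are joined to $X$ by a collider path of $M$ with interior in $\mathrm{An}(\{X,Y\},M)\setminus\mathrm{De}(X,G)$.

Call a path of the form

$$X=F_0\leftrightarrow F_1\leftrightarrow\cdots\leftrightarrow F_{n-1}\leftarrow\!\!\ast\,F_n,\qquad n\ge1,$$

a *chain* ending at $F_n$. A walk of this form with $F_n\ne X$ becomes a chain when its loops are removed.

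**Definition 4** (Critical variable). Let $F_0,\dots,F_t$ be a chain of $M$ with no tail at $F_t$ and with $F_1,\dots,F_{t-1}\in\mathbf P$. Then $F_t$ is *critical* if some vertex $S$ satisfies the following in $M$:

1. $S$ is a child of $F_0,\dots,F_{t-1}$;
2. $F_t\circ\!\!-\!\!\ast\,S$;
3. $S$ lies on a minimal possible directed path from $F_t$ to $Y$ with no vertex after $F_t$ in $\mathbf P$.

Finally, $M$ is *closed* if Rules 1, 2 and 4 of Zhang [4] do not apply to it. That is:

- **(R1)** If $U\ast\!\!\to V\circ\!\!-\!\!\ast\,S$, then $U$ and $S$ are adjacent.
- **(R2)** If $U\to V\ast\!\!\to S$ or $U\ast\!\!\to V\to S$, there is no edge $S\circ\!\!-\!\!\ast\,U$.
- **(R4)** No discriminating path $Q_0,\dots,Q_k,S$ has $Q_k\circ\!\!-\!\!\ast\,S$. Here *discriminating* means that $k\ge2$, that $Q_0$ is not adjacent to $S$, and that $Q_1,\dots,Q_{k-1}$ are colliders on the path and parents of $S$.

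## 3 The Proposed Approach

Theorem 3 of [1] claims that if a local MAG has no critical variable, then $\mathrm{MCS}(\mathbf D_G)=\mathrm{MCS}(\mathbf P)$ for every admissible $G$. Sec. 3.1 shows what has to be corrected. Sec. 3.2 presents the lemma that replaces the case analysis.

### 3.1 Two counterexamples

In both examples, the edges out of $X$ are pure.

**Example 1.** Let $M$ have the edges

$$X\leftrightarrow F\leftarrow\!\!\circ\,V,\qquad X\to S,\qquad F\circ\!\!\to S\leftarrow\!\!\circ\,V,\qquad F\to Y\leftarrow S.$$

Seven of the eight ways to mark the circles are ancestral. All seven are maximal, since $X\perp V$ and $Y\perp\{X,V\}\mid\{F,S\}$. They have the same unshielded colliders, and every discriminating path ends with $F\to Y$ or $S\to Y$. Hence they are Markov equivalent, by (F4) in Appendix A.1. Each circle takes both values among them, so $M$ is a local MAG, and it is closed.

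Here $\mathbf P=\{F,V\}$, and $S$ is the only child of $X$. The vertex $F$ is not critical, because $F,S,Y$ is not minimal. The vertex $V$ is not critical, because $S$ is not a child of $F$ in $M$.

Now take $G$ with $F\to S$ and $F\leftrightarrow V\leftrightarrow S$. It is admissible, with $\mathbf D_G=\{F\}$. The path $V\leftrightarrow S\to Y$ forces $V\in\mathrm{MCS}(\mathbf P)$, so the claim fails.

The reason is that condition (a) forces $F\to S$, while $M$ does not show this tail. Once it is shown, $V$ is critical. Step A.2.2 of the proof in [1] passes from a common child in $G$ to a critical variable in $M$, and this inference fails here.

**Example 2.** Let $G$ have $X\leftrightarrow F\leftarrow V$, directed edges from $X,F,V$ to $S$, and directed edges from $X,S,V$ to $Y$. Exchanging $F$ and $Y$ gives an equivalent MAG, by (F4). So replacing $S\to Y$ by $S\circ\!\!-\!\!\circ\,Y$ gives a local MAG $M$, which violates (R1).

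No chain ends at a vertex carrying a circle, so there is no critical variable. The MAG $G$ is admissible, with $\mathbf D_G=\{F,V\}$, and $V\in\mathrm{MCS}(\mathbf D_G)$ because $V$ is adjacent to $Y$. But $V\notin\mathbf P$, since $F\notin\mathrm{An}(\{X,Y\},M)$.

### 3.2 Anchoring chains

Example 1 suggests looking at circles that resemble those of Def. 4, even if the path through $S$ is not minimal.

**Definition 5** (Candidate circle). The circle at $F_t$ on an edge $F_t\circ\!\!-\!\!\ast\,S$ is a *candidate* if $M$ has a chain $F_0,\dots,F_t$ such that, in $M$, the vertex $S$ is an ancestor of $Y$ and a child of $F_0,\dots,F_{t-1}$.

Let $M$ be closed and $G$ admissible. Write $\mathbf A=\mathrm{An}(Y,G)$ and $\mathbf D=\mathbf D_G$. The descendants of $X$ are the same in $G$ and $M$ (Lemma 5), and we denote them by $\mathrm{De}(X)$.

Call a vertex *anchored* if it ends a chain of $M$ whose interior lies in $\mathrm{An}(Y,M)$. Let $d(V)$ be the least length of a possible directed path in $M$ from $V$ to $\mathrm{An}(Y,M)$ that has no vertex before the last in $\mathrm{De}(X)$. Set $d(V)=\infty$ if there is no such path, and put

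$$\mathbf B=\mathbf A\cup\{V:d(V)<\infty\}.$$

**Lemma 1.** *Let $M$ be closed and have no candidate circle, and let $G$ be admissible. Then every chain of $G$ inside $\mathbf B$ ends at an anchored vertex.*

The idea is that an interior vertex with $d>0$ can be exchanged for a neighbor with smaller $d$, without lengthening the chain. Applied inside $\mathbf A$, the lemma gives $\mathbf D\subseteq\mathbf P$. Applied inside $\mathbf B$, it shows that an m-connecting path from $\mathbf P\setminus\mathbf D$ towards $Y$ cannot leave the bi-directed component of $X$.

**Proposition 2.** *Let $M$ be closed and have no candidate circle. For every admissible $G$,*

$$\mathbf D_G\subseteq\mathbf P,\qquad Y\perp\mathbf P\setminus\mathbf D_G\mid\mathbf D_G\cup\{X\},\qquad \mathrm{MCS}(\mathbf D_G)=\mathrm{MCS}(\mathbf P).$$

## 4 Theoretical Results

We now return to critical variables. Call a circle *undetermined* if it is a tail in one admissible MAG and an arrowhead in another.

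**Theorem 3.** *Let $M$ be a closed local MAG whose candidate circles are all undetermined. The following are equivalent:*

1. *$M$ has no critical variable;*
2. *$\mathrm{MCS}(\mathbf D_G)=\mathrm{MCS}(\mathbf P)$ for every admissible $G$;*
3. *$\mathrm{MCS}(\mathbf D_G)$ is the same for all admissible $G$.*

*Remark.* The implication from (1) to (2) is the corrected Theorem 3 of [1]. Example 1 satisfies only the first hypothesis and Example 2 only the second, so neither can be dropped.

Both hypotheses merely ask $M$ to show some marks on which all admissible MAGs agree. The theorem therefore settles the question for every local MAG.

**Corollary 4.** *Let $M$ be any local MAG that has an admissible MAG. Obtain $\overline M$ by writing in every mark common to its admissible MAGs. These MAGs have the same $\mathrm{MCS}(\mathbf D_G)$ if and only if $\overline M$ has no critical variable. In that case the common set is $\mathrm{MCS}(\text{PD-SEP}(X,Y,\overline M))$.*

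We make no claim about the cost of finding $\overline M$. The hypotheses of Prop. 2, in contrast, can be read directly from $M$.

## 5 Conclusion

In this paper, we correct the critical-variable theorem and prove it by an exchange argument on collider paths. In its corrected form, the condition is necessary as well as sufficient. We have not examined how the correction affects the algorithms and complexity bounds of [1].

## Appendix A Preliminary

### A.1 Known results

We use four published facts. The last is needed only for the examples and Corollary 4.

- **(F1)** In a MAG, nonadjacent vertices $U,V$ are m-separated by $\mathrm{An}(\{U,V\})\setminus\{U,V\}$ [3, Corollary 5.3].
- **(F2)** If a PAG contains $U\ast\!\!\to V\circ\!\!-\!\!\ast\,S$, it contains $U\ast\!\!\to S$ [4, Lemma A.1].
- **(F3)** For disjoint sets, $Y\perp\mathbf R\cup\mathbf S\mid\mathbf T$ implies $Y\perp\mathbf R\mid\mathbf T$ (*decomposition*). The former follows from $Y\perp\mathbf R\mid\mathbf S\cup\mathbf T$ together with either $Y\perp\mathbf S\mid\mathbf T$ (*contraction*) or $Y\perp\mathbf S\mid\mathbf R\cup\mathbf T$ (*intersection*) [5, Theorem 1].
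- **(F4)** Two MAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders, and agree on whether $Q_k$ is a collider on each path $Q_0,\dots,Q_k,S$ that is discriminating in both [6].

In an ancestral graph, an edge between a vertex and one of its descendants is directed towards the descendant. In particular, shortest directed paths are minimal. So the ancestors of $Y$ in a consistent MAG are possible ancestors of $Y$ in $M$.

### A.2 The definitions in terms of chains

**Lemma 5.** *Let $M$ be closed. In (ii) and (iii), let $G$ be admissible.*

*(i) If a minimal path of $M$ begins with $V\ast\!\!\to U$ and is possible directed from $U$ on, it is directed from $U$ on.*

*(ii) $\mathrm{De}(X,G)=\mathrm{De}(X,M)$. An edge between $V\notin\mathrm{De}(X)$ and $U\in\mathrm{De}(X)$ has an arrowhead at $U$ in $M$.*

*(iii) $\mathbf D$ is the set of ends of chains of $G$ inside $\mathbf A$. In particular, anchored vertices of $\mathbf A$ lie in $\mathbf D$, hence outside $\mathrm{De}(X)$. The set $\mathbf P$ consists of the anchored possible ancestors of $Y$ outside $\mathrm{De}(X)$.*

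*Proof.* (i) Apply (R1) along the path.

(ii) A shortest directed path of $G$ from $X$ starts with a directed edge of $M$, so it is directed in $M$ by (i). For the second claim, the mark at $U$ is not a tail. We exclude a circle by induction on the directed distance from $X$ to $U$ in $M$. There is no circle at $X$. Otherwise take $U'\to U$ in $M$ with $U'$ closer to $X$. If $U\circ\!\!-\!\!\ast\,V$, then (R1) and induction give $V\ast\!\!\to U'\to U$, contrary to (R2).

(iii) By (b), $\mathbf A$ is the set of ancestors of $X$ or $Y$ in $G_{\widetilde X}$. By (a), a path in Def. 1 cannot start with $X\to$, so it is a chain. Conversely, a chain uses no edge out of $X$. This describes $\mathbf D$, and the second claim follows from $\mathrm{An}(Y,M)\subseteq\mathbf A$.

A path in Def. 3 is a chain, because its second vertex is outside $\mathrm{De}(X)$. Its interior lies in $\mathrm{An}(Y,M)$, because $X\in\mathrm{An}(Y,M)$ by (ii). Conversely, if a chain of $M$ has interior in $\mathrm{An}(Y,M)$, that interior lies in $\mathbf D$ and so avoids $\mathrm{De}(X)$. □

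## Appendix B Proofs for the Results in Section 3.2

Throughout this section, $M$ is closed and $G$ is admissible. Parents, children and spouses refer to $G$ unless stated otherwise.

### B.1 Supporting results

**Lemma 6.** *Let $Q_0\ast\!\!\to Q_1\leftrightarrow\cdots\leftrightarrow Q_k$, $k\ge1$, be a path of $G$. Let $S$ be a neighbor of $Q_k$ that is neither $Q_{k-1}$ nor a parent of $Q_{k-1}$. Suppose that $S$ is not a spouse of any of $Q_0,\dots,Q_{k-1}$, and is not a child of all of them.*

*(i) If $Q_k\leftarrow\!\!\ast\,S$ in $G$, then $Q_{k-1}\ast\!\!\to Q_k\leftarrow\!\!\ast\,S$ in $\mathcal P$.*

*(ii) If $M$ shows the arrowheads of the path at $Q_1,\dots,Q_k$, then $M$ has no edge $Q_k\circ\!\!-\!\!\ast\,S$.*

*Proof.* Take the largest $j<k$ for which $Q_j$ is not a parent of $S$. Then $S$ is neither $Q_j$ nor a parent of $Q_j$. This is assumed if $j=k-1$, and otherwise follows from $Q_j\ast\!\!\to Q_{j+1}\to S$. As they are not spouses either, $Q_j$ and $S$ are nonadjacent. Discarding the earlier vertices, we may assume $j=0$.

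(i) Every set that m-separates $Q_0$ and $S$ contains $Q_1,\dots,Q_{k-1}$. Indeed, once it contains $Q_1,\dots,Q_{i-1}$, only $Q_i$ can block the path $Q_0,\dots,Q_i\to S$. Such a set must then omit $Q_k$ in order to block $Q_0,\dots,Q_k,S$. By (F1), in any equivalent MAG the set $\mathrm{An}(\{Q_0,S\})$ therefore contains $Q_{k-1}$ and $S$ but not $Q_k$. So $Q_k$ is a parent of neither in that MAG.

(ii) We show inductively that $M$ has no edge $Q_i\circ\!\!-\!\!\ast\,S$ for $1\le i\le k$. For $i=1$, this is (R1). For $i>1$, the earlier cases give $Q_1,\dots,Q_{i-1}\to S$ in $M$, and (R4) applies. □

Call a chain *taut* if no proper subsequence is a chain with the same end.

**Lemma 7.** *Let $F_0,\dots,F_n$ be a taut chain of $G$ whose interior avoids $\mathrm{De}(X)$. Each interior vertex $F_i$ is a collider on this path in $\mathcal P$, except possibly when $i=n-1$ and $F_n$ is a child of all of $F_0,\dots,F_{n-2}$.*

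*Proof.* If $F_{i+1}$ is not a parent of $F_{i-1}$, apply Lemma 6(i) to $F_0,\dots,F_i$ and $S=F_{i+1}$. Tautness excludes a spouse among $F_0,\dots,F_{i-1}$. If $S$ is a child of all of them, then $S\in\mathrm{De}(X)$, so $i+1=n$, which is the exception.

If $F_{i+1}\to F_{i-1}$, apply Lemma 6(i) to $F_n,\dots,F_i$ and $S=F_{i-1}$. By tautness, $S$ is not a spouse of any of $F_{i+1},\dots,F_n$ and is not a child of $F_n$. □

**Lemma 8.** *Suppose $M$ has no candidate circle. Let $U\in\mathrm{An}(Y,M)$, and let $V\notin\mathrm{De}(X)$ end a chain of $G$ whose other vertices are parents of $U$. Then $M$ has no edge $V\circ\!\!-\!\!\ast\,U$.*

*Proof.* Take a counterexample with a shortest chain $F_0,\dots,F_t=V$. The chain is taut. Its interior lies in $\mathbf D$, so none of $F_1,\dots,F_t$ is in $\mathrm{De}(X)$. By Lemma 7, it is a chain of $M$. By minimality, and since there is no circle at $X$, the edges $F_j\to U$ with $j<t$ are directed in $M$. So the circle is a candidate, a contradiction. □

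**Lemma 9.** *(i) The function $d$ is finite on $\mathbf P$ and on $\mathbf B\setminus\mathrm{De}(X)$.*

*(ii) $\mathbf B\cap\mathrm{De}(X)\subseteq\mathbf A$, and $\mathbf B$ contains the parents of its members.*

*(iii) If $0<d(V)<\infty$, then $M$ has an edge $V\circ\!\!-\!\!\ast\,S$ with $d(S)<d(V)$.*

*Proof.* (i) A vertex of $\mathbf P$ or of $\mathbf A\setminus\mathrm{De}(X)$ has a minimal possible directed path to $Y$. The first vertex of this path in $\mathrm{De}(X)$ belongs to $\mathrm{An}(Y,M)$, by Lemma 5(i) and (ii).

(ii) On $\mathrm{De}(X)$, the only finite value of $d$ is $0$. This gives the inclusion. A parent of a vertex in $\mathbf B\setminus\mathbf A$ is therefore outside $\mathrm{De}(X)$, and so has finite $d$.

(iii) Use induction on $d(V)$. Let $S$ follow $V$ on a path realizing $d(V)$, and suppose $V\to S$ in $M$. Then $d(S)>0$, so there is an edge $S\circ\!\!-\!\!\ast\,S'$ with $d(S')<d(S)$. By (R1), $V$ and $S'$ are adjacent. By (R2), their edge has no arrowhead at $V$. Hence $d(V)\le d(S')+1<d(V)$, which is impossible. □

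### B.2 Proof for Lemma 1

Suppose that some chain $F_0,\dots,F_n$ of $G$ inside $\mathbf B$ has an unanchored end. Choose it to minimize, in this order:

1. the length $n$;
2. the number of descendants of $F_n$ in $G$;
3. the sum $\sum_{0<i<n}d(F_i)$.

The chain is taut, and its interior vertices are anchored. By Lemmas 5(iii) and 9, they lie outside $\mathrm{De}(X)$ and have finite $d$.

For $0<i<n$, call $S$ a *successor* of $F_i$ if $F_i\circ\!\!-\!\!\ast\,S$ in $M$ and $d(S)<\infty$. A successor in $\mathrm{De}(X)$ lies in $\mathrm{An}(Y,M)$. Lemma 8 therefore shows that

$$\text{no successor of }F_i\text{ is a child of all of }F_0,\dots,F_{i-1}.\tag{$\star$}$$

**Step 1. Each interior $F_i$ is a collider in $M$, and none of its successors is a parent of $F_{i-1}$ or $F_{i+1}$.**

Outside the exception of Lemma 7, this follows from that lemma and (F2). In the exceptional case, write $F,V,U$ for $F_{n-2},F_{n-1},F_n$. The vertex $U$ is a child of $F_0,\dots,F_{n-2}$ and lies in $\mathbf B\cap\mathrm{De}(X)\subseteq\mathbf A$. Since $U\notin\mathbf D$, we must have $V\notin\mathbf A$.

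Take a shortest directed path of $G$ from $U$ to $Y$. If a later vertex $U'$ on it were adjacent to $V$, then $V\leftarrow\!\!\ast\,U'$, since $V\notin\mathbf A$. The chain $F_0,\dots,F_{n-1},U'$ would contradict our second choice, because $U'\in\mathbf A\cap\mathrm{De}(X)$ is unanchored. So $V,U,\dots,Y$ is minimal, and $U\in\mathrm{An}(Y,M)$ by Lemma 5(i) and (ii).

Lemma 8, together with the absence of circles at $X$, now gives $F\to U\ast\!\!\to V$ in $M$. By (R2), $V$ is a collider in $M$. Thus the whole chain is a chain of $M$.

Suppose that a successor $S$ of $V$ is a parent of $F$ or $U$. It is adjacent to $U$ by (R1), so $S\to U$ in $G$. Moreover, $S\ast\!\!\to F_j$ in $G$ for some $j\le n-2$: either $S\to F$, or this follows from Lemma 6(ii) and $(\star)$ applied to $F_0,\dots,F_{n-1}$.

Hence either $S=X$, or $S$ ends a chain whose other vertices are parents of $U$. In the latter case $S\in\mathbf D$, and Lemma 8 applies. In both cases $S\to U\ast\!\!\to V$ holds in $M$. This contradicts (R2), since $V\circ\!\!-\!\!\ast\,S$.

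**Step 2. The exchange.**

By Step 1, the chain is a chain of $M$. Since $F_n$ is unanchored, some interior $F_i$ has $d(F_i)>0$. Lemma 9(iii) gives a successor $S$ with $d(S)<d(F_i)$.

Apply Lemma 6(ii) on both sides of $F_i$, as Step 1 allows.

- For $F_0,\dots,F_i$, it gives $F_j\leftrightarrow S$ for some $j<i$, because of $(\star)$.
- For $F_n,\dots,F_i$, it gives $S\leftrightarrow F_l$ for some $l>i$, or else $S\leftarrow F_n$. In the latter case put $l=n$.

After removing loops, $F_0,\dots,F_j,S,F_l,\dots,F_n$ is a chain of $G$ inside $\mathbf B$ ending at $F_n$. Either it is shorter than the chosen chain, or it is that chain with $F_i$ replaced by $S$. Both contradict our choice. □

### B.3 Proof for Proposition 2

**The inclusion.** A vertex of $\mathbf D$ is anchored by Lemma 1, and it is a possible ancestor of $Y$ outside $\mathrm{De}(X)$. So it lies in $\mathbf P$ by Lemma 5(iii).

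**The separation.** Put $\mathbf Z=\mathbf D\cup\{X\}$. Then $\mathbf Z\subseteq\mathbf A$, and $Y\notin\mathbf Z$ by (a) and (b). Let $\mathbf H$ consist of $X$ and the vertices joined to $X$ by a bi-directed path of $G$ inside $\mathbf B$.

An anchored vertex of $\mathbf B\setminus\mathbf A$ lies in $\mathbf H$. Indeed, the rest of its anchoring chain lies in $\mathbf A$, so the last edge is bi-directed in $G$. In particular, $\mathbf P\setminus\mathbf D\subseteq\mathbf H\setminus\mathbf A$, by Lemmas 5(iii) and 9(i).

Suppose that a path $U_0,\dots,U_m=Y$ with $U_0\in\mathbf P\setminus\mathbf D$ is m-connecting given $\mathbf Z$. Its colliders lie in $\mathbf A$. Every vertex on it is an ancestor of a collider or an endpoint, so it lies in $\mathbf B$ by Lemma 9(ii). Also, $U_r\notin\mathbf A$ implies $U_r\leftarrow\!\!\ast\,U_{r+1}$, since otherwise $U_r$ would be an ancestor of a later collider or of $Y$.

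We claim that every $r\le m$ satisfies

$$r<m,\qquad U_r\in\mathbf H,\qquad U_r\leftarrow\!\!\ast\,U_{r+1}.$$

This holds for $r=0$. If it holds for $r$, then $U_{r+1}$ is $X$ or ends a chain inside $\mathbf B$, in which case it is anchored by Lemma 1.

- If $U_{r+1}\notin\mathbf A$, the observations above give the claim for $r+1$.
- If $U_{r+1}\in\mathbf A$, then $U_{r+1}\in\mathbf Z$. So it is not $Y$ and must be a collider. Thus $U_r\leftrightarrow U_{r+1}\leftarrow\!\!\ast\,U_{r+2}$, and the claim again follows.

The claim is absurd for $r=m$, so no such path exists.

**The minimal conditional sets.** We use (F3), leaving $X$ implicit in all conditioning sets. Suppose that $\mathbf T_1$ and $\mathbf T_2$ suffice for $\mathbf C$. Decomposition and intersection give $Y\perp\mathbf T_1\setminus\mathbf T_2\mid\mathbf T_1\cap\mathbf T_2$. By contraction, $\mathbf T_1\cap\mathbf T_2$ suffices for $\mathbf C$. Hence $\mathrm{MCS}(\mathbf C)$ is unique.

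By decomposition, contraction and the separation just proved, a subset of $\mathbf D$ suffices for $\mathbf D$ exactly when it suffices for $\mathbf P$. So $\mathrm{MCS}(\mathbf D)$ is a minimal set sufficing for $\mathbf P$, and equals $\mathrm{MCS}(\mathbf P)$. □

## Appendix C Proofs for the Results in Section 4

### C.1 Proof for Theorem 3

Consider any candidate circle $V\circ\!\!-\!\!\ast\,U$, with chain $F_0,\dots,F_t=V$. By hypothesis, there are admissible MAGs $G_1$ with $V\to U$ and $G_2$ with $V\leftarrow\!\!\ast\,U$.

Since $F_{t-1}\to U$, the ancestral property gives $F_{t-1}\leftrightarrow V$ in $G_2$. So $F_0,\dots,F_t,U$ is a chain of $G_2$, and all its vertices other than $V$ are ancestors of $Y$. As $U\notin\mathbf D_{G_2}$ by (a),

$$V\notin\mathrm{An}(Y,G_2).\tag{$\dagger$}$$

**(1) implies (2).** By Prop. 2, it is enough to show that such a vertex $V$ would be critical. The vertices $F_1,\dots,F_{t-1}$ are anchored ancestors of $Y$, so they lie in $\mathbf P$ by Lemma 5(iii). The chain has no tail at $V$ in $M$, because it has none in $G_2$. It remains to find $S$.

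Prefix $V$ to a directed path of $M$ from $U$ to $Y$, and take a shortest subsequence $V,S,\dots,Y$ that is a path. It is minimal. It is directed in $G_1$, hence possible directed in $M$. Its vertices after $V$ lie in $\mathrm{De}(X)$, hence outside $\mathbf P$. This is condition 3 of Def. 4.

We have $V\to S$ in $G_1$. Since $S\in\mathrm{An}(Y,M)$, $(\dagger)$ gives $V\leftarrow\!\!\ast\,S$ in $G_2$. So the mark at $V$ is a circle in $M$ and in $\mathcal P$. This is condition 2.

Each $F_j$ with $j<t$ is a proper ancestor of $S$ in $M$, so $S$ is not its parent or spouse in $G_2$. Lemma 6(i), applied in $G_2$, then forces $S$ to be a child of all of $F_0,\dots,F_{t-1}$. By the ancestral property, these edges are directed towards $S$ in every consistent MAG. If one of them were not directed in $M$, the one with least $j$ would carry a candidate circle that is not undetermined. This gives condition 1.

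**(2) implies (3).** By Lemma 5(ii), $\mathbf P$ does not depend on $G$.

**(3) implies (1).** Let $V=F_t$ be critical, and write $U$ for the vertex $S$ of Def. 4. By (R2), the edge between them is $V\circ\!\!\to U$. It is the first edge of the minimal path in condition 3, so $U\in\mathrm{An}(Y,M)$ by Lemma 5(i). The circle is therefore a candidate, and we take $G_1,G_2$ as above.

In $G_1$ we have $V\in\mathbf D_{G_1}$, and by (a) no subset of $\mathbf D_{G_1}\cup\{X\}$ omitting $V$ blocks $V\to U\to\cdots\to Y$. So $V\in\mathrm{MCS}(\mathbf D_{G_1})$. But $V\notin\mathbf D_{G_2}$ by $(\dagger)$, and (3) fails. □

### C.2 Proof for Corollary 4

The graph $\overline M$ is a local MAG with the same admissible MAGs as $M$, and all its circles are undetermined. A violation of (R2) would determine a circle by the ancestral property. A violation of (R1) or (R4) would determine one by (F4) and the ancestral property. So $\overline M$ is closed, and Theorem 3 applies. □

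## Appendix D Related Work

The closest work is that of Wang and Zhou [1]. The theorem, its definitions, and its reduction to an inclusion and an m-separation are theirs. They also show the uniqueness of the minimal conditional set and the invariance of the descendants of $X$. The backward scan in our Lemma 6 appears in their Step A.2.2, and their proof of the inclusion replaces a collider by the next vertex on a directed path to $Y$. Our contribution is to carry out this exchange on the larger ancestral set $\mathbf B$, with an extremal choice of chain. It then yields the m-separation too, which takes up most of their argument.

The reasoning about separators along a discriminating path is standard [6, 7]. Lemma 6(i) is essentially the invariance of discriminated colliders shown by Venkateswaran and Perković [8]. Our proof of it infers non-ancestry from separating sets, in the spirit of Claassen and Heskes [9]. Lemma 7 adapts the invariance of minimal collider paths, due to Zhao et al. [10] and also treated in Lemma 18 of [1]. The use of a bi-directed component in Appendix B.3 follows the usual argument for the local Markov property [11].

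Later methods [12, 13] determine the possible adjustment sets of a PAG through other graphical conditions, after completing the orientations implied by the marks at $X$. To our knowledge, they neither reprove nor correct the theorem considered here. Complete orientation under general background knowledge is NP-hard [14]. For this reason, Prop. 2 assumes only three orientation rules and a graphical condition.
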